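\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\newcommand{\B}{{\mathbb{B}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\I}{{\mathbb{I}}}
\newcommand{\loss}{{\mathcal{L}}}
\newcommand{\regu}{{\mathcal{P}}}
\newcommand{\Q}{{\mathcal{Q}}}
\newcommand{\T}{{\mathcal{T}}}
\newcommand{\nuc}[1]{\|#1\|_*}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\inm}[2]{\langle\!\langle #1,#2 \rangle\!\rangle}
\newcommand{\estat}{\bar{\epsilon}_{\mathrm{stat}}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{An elementary proof of the recovery bounds for low-rank matrix estimation via nonconvex spectral regularization}
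\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex spectral regularizers are used to estimate nearly low-rank matrices, also when noisy covariates make the loss nonconvex. The main theorem of Li and Wu (2024) bounds the Frobenius and nuclear norm errors of every stationary point of such a problem. We give a short proof of this theorem under the same hypotheses, with the same Frobenius norm constant and with the nuclear norm constant $24\sqrt2+8$ lowered to $18$. The gradient of the concave part of the regularizer at $\Theta$ has the form $-C\Theta$, so it can be estimated one column at a time. No perturbation inequality for singular values, no curvature inequality for spectral functions and no cone condition is needed. As a supplement, we derive the geometric convergence of the proximal gradient method from a single recursion, with a larger absolute constant in the condition on the regularization parameter than Li and Wu state.
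\end{abstract}

\section{Introduction}\label{sec-intro}

In high-dimensional matrix regression, an unknown matrix has to be estimated from fewer observations than it has entries. This is possible when the matrix is close to one of low rank, and the standard estimator penalizes the nuclear norm \cite{RFP,NW}. To reduce the bias on large singular values, one may instead apply a concave penalty such as SCAD \cite{FL} or MCP \cite{Zhang10} to each singular value. If the covariates are noisy or partly missing, the corrected least squares loss is nonconvex as well \cite{LW12}. One therefore wants guarantees for all stationary points.

For sparse vectors, Loh and Wainwright \cite{LW15} obtained such guarantees under restricted strong convexity (RSC). Elsener and van de Geer \cite{EvdG} proved sharp oracle inequalities for stationary points when the penalty is a norm. For matrices, Gui, Han and Gu \cite{GHG} studied global solutions with nonconvex spectral penalties. More recently, McRae and Zhang \cite{MZ} and Zhang \cite{Zhang26} found sharp recovery conditions for the factored and rank-restricted matrix Lasso, where the penalty is still the nuclear norm.

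Li and Wu \cite[Theorem 1]{LiWu} treated all stationary points with a nonconvex loss, a nonconvex spectral penalty and a nearly low-rank target. Their proof, the only one we know, compares the values of the regularizer at two matrices with unrelated singular vectors. It uses the inequalities of Rotfel'd \cite{Rot} and of Yue and So \cite{YS} for concave functions of singular values, two-sided curvature bounds for the concave part of the regularizer, a rank-$2r$ splitting of the error, a comparison of the penalty on the two pieces, and a cone condition. Their later paper on exactly low-rank targets \cite{LiWu2} rests on the same four lemmas.

The contributions of this paper are as follows. First, we prove the recovery theorem at full strength without any of these tools (cf. Theorem \ref{thm-stat}). The proof never evaluates the concave part of the regularizer. It looks only at the gradient at the stationary point, and the estimate needed for that gradient splits into one inequality between Euclidean vectors for each column (cf. Lemma \ref{lem-key}). Second, we use the same lemma to prove a version of the companion convergence result \cite[Theorem 2]{LiWu}, without the division into epochs that goes back to \cite{ANW} (cf. Theorem \ref{thm-algo}). This version assumes $\lambda\ge24\omega\tau$ where \cite{LiWu} states $\lambda\geq 8\omega\tau$; Remark \ref{rmk-algo} gives the exact comparison. Both results are deterministic, and we do not revisit the verification of their hypotheses for particular errors-in-variables models.

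Sect. \ref{sec-prob} describes the estimator and the regularity conditions. Sect. \ref{sec-main} contains the key lemma and the two theorems, and Sect. \ref{sec-con} concludes.

We close the introduction with notation. Put $d=\min\{d_1,d_2\}$. The singular values of $\Theta\in\R^{d_1\times d_2}$ are $\sigma_1(\Theta)\ge\dots\ge\sigma_d(\Theta)$, and its nuclear, operator and Frobenius norms are $\nuc\Theta$, $\opn\Theta$ and $\fro\Theta$. With $\inm{S}{\Theta}=\operatorname{trace}(S^\top\Theta)$, the first two norms are dual: $\nuc\Theta=\max\{\inm S\Theta:\opn S\le1\}$. For vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are the Euclidean inner product and norm. The $r\times r$ identity is $\I_r$, and $\preceq$ is the semidefinite order.

\section{Problem setup}\label{sec-prob}

The setting in this section is that of \cite{LiWu}.

\subsection{General nonconvex estimator}

Fix $q\in[0,1]$ and $R_q,\omega,\lambda>0$. The target $\Theta^*$ is assumed to lie in both of the sets
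\[
\B_q(R_q):=\Big\{\Theta\in\R^{d_1\times d_2}:\sum_{j=1}^d\sigma_j(\Theta)^q\le R_q\Big\},\qquad
\Omega:=\{\Theta\in\R^{d_1\times d_2}:\nuc\Theta\le\omega\},
\]
where $0^0=0$. Given a differentiable loss $\loss_N:\R^{d_1\times d_2}\to\R$, consider
\begin{equation}\label{eq-esti}
\hat\Theta\in\argmin_{\Theta\in\Omega}\Psi(\Theta),\qquad
\Psi:=\loss_N+\regu_\lambda,\qquad
\regu_\lambda(\Theta):=\sum_{j=1}^dp_\lambda(\sigma_j(\Theta)).
\end{equation}
Here $p_\lambda(t)=\lambda|t|+q_\lambda(t)$ with $q_\lambda:\R\to\R$ concave. Thus $\regu_\lambda=\lambda\nuc\cdot+\Q_\lambda$, where $\Q_\lambda(\Theta):=\sum_jq_\lambda(\sigma_j(\Theta))$.

\subsection{Regularity conditions}

The recovery bounds use only the first of the next two definitions.

\begin{Definition}
The loss satisfies the statistical RSC condition with parameters $\alpha_1,\tau_1>0$ if, for every $\Delta$,
\begin{equation}\label{eq-sta-rsc}
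\inm{\nabla\loss_N(\Theta^*+\Delta)-\nabla\loss_N(\Theta^*)}{\Delta}\ge\alpha_1\fro\Delta^2-\tau_1\nuc\Delta^2.
\end{equation}
\end{Definition}

\begin{Definition}
Let $\T(\Theta,\Theta'):=\loss_N(\Theta)-\loss_N(\Theta')-\inm{\nabla\loss_N(\Theta')}{\Theta-\Theta'}$. The loss satisfies the algorithmic RSC and restricted strong smoothness conditions with parameters $\alpha_2,\tau_2,\alpha_3,\tau_3>0$ if, for all $\Theta$ and $\Delta$,
\begin{equation}\label{eq-alg}
\alpha_2\fro\Delta^2-\tau_2\nuc\Delta^2\le\T(\Theta+\Delta,\Theta)\le\alpha_3\fro\Delta^2+\tau_3\nuc\Delta^2.
\end{equation}
\end{Definition}

The following conditions on the penalty cover the nuclear norm, SCAD and MCP.

\begin{Assumption}\label{asup-regu}\mbox{}
\begin{enumerate}[\rm(i)]
\item $p_\lambda$ is even and vanishes at $0$.
\item $p_\lambda(t)/t$ is nonincreasing on $(0,\infty)$.
\item $p_\lambda$ is differentiable away from $0$ and subdifferentiable at $0$, and $p'_\lambda(0+)=\lambda$.
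\item $p_\lambda$ is concave and nondecreasing on $[0,\infty)$.
\item For some $\mu\ge0$, one has $q'_\lambda(t)-q'_\lambda(t')\ge-\mu(t-t')$ whenever $t>t'$.
\end{enumerate}
\end{Assumption}

By (i) and (iii), $q_\lambda$ is even and differentiable with $q_\lambda(0)=q'_\lambda(0)=0$. Then (iv) and (v) give
\begin{equation}\label{eq-slope}
0\le-q'_\lambda(t)\le\min\{\lambda,\mu t\}\qquad(t\ge0).
\end{equation}
To say what a stationary point is, one needs the standard formula for the gradient of a spectral function \cite{Lewis}. If $f:\R\to\R$ is even, convex and differentiable, then $\Theta\mapsto\sum_jf(\sigma_j(\Theta))$ is convex and differentiable, and its gradient at a matrix with singular value decomposition $U\diag(\sigma_j)V^\top$ is $U\diag(f'(\sigma_j))V^\top$. For $f=-q_\lambda$ this gives
\begin{equation}\label{eq-grad}
\nabla\Q_\lambda(\Theta)=U\diag(q'_\lambda(\sigma_j))V^\top.
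\end{equation}
The next lemma is all that the recovery bounds require of $\Q_\lambda$.

\begin{Lemma}\label{lem-grad}
Under Assumption \ref{asup-regu}, every $\Theta$ satisfies $\opn{\nabla\Q_\lambda(\Theta)}\le\lambda$ and $\nabla\Q_\lambda(\Theta)=-C\Theta$ for a symmetric matrix $C$, depending on $\Theta$, with $0\preceq C\preceq\mu\I_{d_1}$.
\end{Lemma}
\begin{proof}
Take $C=U\diag(-q'_\lambda(\sigma_j)/\sigma_j)U^\top$, with $0/0=0$, and use \eqref{eq-slope} and \eqref{eq-grad}.
\end{proof}

\section{Main results}\label{sec-main}

For an integer $0\le r\le d$, define
\[
b_r:=\sum_{j>r}\sigma_j(\Theta^*),\qquad H_r(\Delta):=\sqrt r\,\fro\Delta+b_r.
\]
As in \cite{NW,LiWu}, we shall take $r$ to be the number of singular values of $\Theta^*$ that are at least some $\eta>0$. Since $\min\{\eta,\sigma\}\le\eta^{1-q}\sigma^q$, this choice gives, for $\Theta^*\in\B_q(R_q)$,
\begin{equation}\label{eq-thresh}
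\eta r+b_r=\sum_{j=1}^d\min\{\eta,\sigma_j(\Theta^*)\}\le\eta^{1-q}R_q.
\end{equation}
The following lemma has one part for each summand of $\regu_\lambda$.

\begin{Lemma}\label{lem-key}
Suppose that Assumption \ref{asup-regu} holds. Let $\Theta^*,\Theta\in\R^{d_1\times d_2}$ and $0\le r\le d$ be arbitrary, and put $\Delta=\Theta-\Theta^*$. Then
\begin{enumerate}[\rm(i)]
\item $\nuc\Theta-\nuc{\Theta^*}\ge\nuc\Delta-2H_r(\Delta)$;
\item $\inm{\nabla\Q_\lambda(\Theta)}{\Delta}\ge-\mu\fro\Delta^2-\lambda H_r(\Delta)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Both statements are invariant under orthogonal changes of basis in $\R^{d_1}$ and $\R^{d_2}$. So we may assume that $\Theta^*_{jj}=\sigma_j(\Theta^*)$ and that all other entries of $\Theta^*$ vanish.

(i) Choose $S$ with $\opn S\le1$ and $\inm S\Delta=\nuc\Delta$. Let $S'$ be $S$ with its first $r$ rows and columns deleted, and let $Y$ be block diagonal with blocks $\I_r$ and $S'$. Then $\opn Y\le1$ and $\inm Y{\Theta^*}\ge\nuc{\Theta^*}-2b_r$. The matrices $Y$ and $S$ differ only in the first $r$ rows and columns, and every row and column of $S$ has length at most $1$. Hence
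\[
\fro{Y-S}^2\le\sum_{j\le r}\big[(1-S_{jj})^2+2(1-S_{jj}^2)\big]=\sum_{j\le r}\big[4-(1+S_{jj})^2\big]\le4r,
\]
and therefore
\begin{align*}
\nuc\Theta\ge\inm Y\Theta&=\inm Y{\Theta^*}+\inm S\Delta+\inm{Y-S}\Delta\\
&\ge\nuc{\Theta^*}-2b_r+\nuc\Delta-2\sqrt r\,\fro\Delta.
\end{align*}

(ii) Take $C$ from Lemma \ref{lem-grad}. Let $x_j$, $x_j^*$ and $h_j=x_j-x_j^*$ be the $j$-th columns of $\Theta$, $\Theta^*$ and $\Delta$. Then $-\inm{\nabla\Q_\lambda(\Theta)}\Delta=\sum_j\langle Cx_j,h_j\rangle$, and $\|Cx_j\|_2\le\opn{C\Theta}\le\lambda$. The terms with $j\le r$ add up to at most $\lambda\sum_{j\le r}\|h_j\|_2\le\lambda\sqrt r\,\fro\Delta$. For $j>r$, we use $0\preceq C\preceq\mu\I_{d_1}$ to get
\[
\langle Cx_j,h_j\rangle=\langle Ch_j,h_j\rangle+\langle Cx_j,x_j^*\rangle-\langle Cx_j^*,x_j^*\rangle\le\mu\|h_j\|_2^2+\lambda\|x_j^*\|_2.
\]
Since $\sum_{j>r}\|x_j^*\|_2=b_r$, these terms add up to at most $\mu\fro\Delta^2+\lambda b_r$.
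\end{proof}

\subsection{Statistical recovery bounds}

As in \cite{LiWu}, a matrix $\tilde\Theta\in\Omega$ is a stationary point of \eqref{eq-esti} if, for some subgradient $\tilde G$ of the nuclear norm at $\tilde\Theta$,
\begin{equation}\label{eq-first}
\inm{\nabla\loss_N(\tilde\Theta)+\nabla\Q_\lambda(\tilde\Theta)+\lambda\tilde G}{\Theta-\tilde\Theta}\ge0\qquad\text{for all }\Theta\in\Omega.
\end{equation}

\begin{Theorem}\label{thm-stat}
Let $\Theta^*\in\B_q(R_q)\cap\Omega$. Suppose that Assumption \ref{asup-regu} holds, that \eqref{eq-sta-rsc} holds with $\alpha_1>\mu$, and that
\begin{equation}\label{eq-lambda-sta}
\lambda\ge2\max\{\opn{\nabla\loss_N(\Theta^*)},4\omega\tau_1\}.
\end{equation}
Then every stationary point $\tilde\Theta$ of \eqref{eq-esti} satisfies
\[
\fro{\tilde\Theta-\Theta^*}^2\le9R_q\Big(\frac\lambda{\alpha_1-\mu}\Big)^{2-q},\qquad
\nuc{\tilde\Theta-\Theta^*}\le18R_q\Big(\frac\lambda{\alpha_1-\mu}\Big)^{1-q}.
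\]
\end{Theorem}
\begin{proof}
Put $\Delta=\tilde\Theta-\Theta^*$ and $\eta=\lambda/(\alpha_1-\mu)$, and choose $r$ as in \eqref{eq-thresh}. By \eqref{eq-sta-rsc}, \eqref{eq-lambda-sta} and $\nuc\Delta\le2\omega$,
\[
\inm{\nabla\loss_N(\tilde\Theta)}\Delta\ge\alpha_1\fro\Delta^2-\tfrac34\lambda\nuc\Delta.
\]
Also $\inm{\tilde G}\Delta\ge\nuc{\tilde\Theta}-\nuc{\Theta^*}$, because $\tilde G$ is a subgradient. Inserting these two bounds and Lemma \ref{lem-key} into \eqref{eq-first} with $\Theta=\Theta^*$ gives
\[
(\alpha_1-\mu)\fro\Delta^2+\tfrac14\lambda\nuc\Delta\le3\lambda H_r(\Delta).
\]
After division by $\alpha_1-\mu$, we obtain
\[
\fro\Delta^2+\tfrac14\eta\nuc\Delta\le3\eta\sqrt r\,\fro\Delta+3\eta b_r\le\tfrac12\fro\Delta^2+\tfrac92\eta(\eta r+b_r).
\]
By \eqref{eq-thresh}, it follows that $\fro\Delta^2+\frac12\eta\nuc\Delta\le9\eta^{2-q}R_q$, which contains both bounds.
\end{proof}

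\begin{Remark}\label{rmk-stat}
(i) Theorem \ref{thm-stat} is \cite[Theorem 1]{LiWu} with $18$ in place of $24\sqrt2+8$. (The bounds there are printed with $\hat\Theta$, but they concern the stationary point $\tilde\Theta$.) Our proof uses the penalty only through \eqref{eq-slope} and \eqref{eq-grad}.

(ii) Several ingredients are borrowed. Testing \eqref{eq-first} at $\Theta^*$ and absorbing $\tau_1$ by the side constraint come from \cite{LW15,LiWu}. Keeping part of the penalty norm on the left, so as to bound both errors at once, is customary in oracle inequalities; see \cite{EvdG}. Lemma \ref{lem-key}(i) is a known consequence of Mirsky's inequality \cite{Mirsky}, which is used in this way in \cite{OMFH,Zhang26}. We have proved it directly, with a test matrix $Y$ of the usual form of a nuclear norm subgradient \cite{Watson}. Writing a spectral gradient as a weight matrix times $\Theta$ is familiar from reweighted least squares \cite{MF}. The step that is new, to our knowledge, is the columnwise estimate in Lemma \ref{lem-key}(ii).

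(iii) The proof also avoids a faulty step. For $\Theta^*=0$, $r=1$ and $\Theta=t\I_5$, the inequality in \cite[Lemma 4(ii)]{LiWu} reads $5p_\lambda(t)\ge\lambda t$. This is false for large $t$ if $p_\lambda$ is bounded, as SCAD and MCP are. The argument above shows that the recovery theorem holds nonetheless.
\end{Remark}

\subsection{Computational convergence rates}

This subsection is not needed for Theorem \ref{thm-stat}. Put $\bar\loss_N=\loss_N+\Q_\lambda$. The proximal gradient method with step size $1/v$ starts from $\Theta^0\in\Omega$ and sets
\begin{equation}\label{eq-pga}
\Theta^{t+1}=\argmin_{\Theta\in\Omega}\Big\{\inm{\nabla\bar\loss_N(\Theta^t)}{\Theta-\Theta^t}+\frac v2\fro{\Theta-\Theta^t}^2+\lambda\nuc\Theta\Big\}.
\end{equation}
Fix a global solution $\hat\Theta$ of \eqref{eq-esti}, and abbreviate
\[
m=2\alpha_2-\mu,\quad\tau=\max\{\tau_2,\tau_3\},\quad s=\lambda^{-q}R_q,\quad a=\frac m{8v},\quad z=\frac{512\tau s}m.
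\]
In this notation, the three quantities appearing in \cite[Theorem 2]{LiWu} are
\[
\estat=8\big(\sqrt{2s}\,\fro{\hat\Theta-\Theta^*}+\lambda s\big),\qquad
\kappa=\frac{1-a+z}{1-z},\qquad
\xi=\frac{2\tau(a+2z+5)}{1-z}.
\]
We also write $\psi=\tau\estat^2$ and $g_t=\Psi(\Theta^t)-\Psi(\hat\Theta)$.

\begin{Theorem}\label{thm-algo}
Let $\Theta^*\in\B_q(R_q)\cap\Omega$. Suppose that Assumption \ref{asup-regu} and \eqref{eq-alg} hold with $m>0$, that $v\ge\max\{m/4,2\alpha_3\}$ and $\kappa\in(0,1)$, and that
\begin{equation}\label{eq-lambda-alg}
\lambda\ge\max\{4\opn{\nabla\loss_N(\Theta^*)},24\omega\tau\}.
\end{equation}
Then for all $t\ge0$,
\begin{equation}\label{eq-rate}
\frac m4\fro{\Theta^t-\hat\Theta}^2\le\frac35(1-a)^tg_0+\frac{30\psi}a.
\end{equation}
In particular, $\fro{\Theta^t-\hat\Theta}^2\le4\delta^*/m$ whenever
\[
\delta^*\ge\frac{8\xi}{1-\kappa}\estat^2\qquad\text{and}\qquad t\ge\frac{\log(g_0/\delta^*)}{\log(1/\kappa)}.
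\]
\end{Theorem}

\begin{Remark}\label{rmk-algo}
(i) The error bound in \cite[Theorem 2]{LiWu} has two further positive terms. The iteration count there has a further term, proportional to the number of epochs $\log_2\log_2(\omega\lambda/\delta^*)$. The conditions $\kappa\in(0,1)$ and $\Theta^0\in\Omega$ are absent from that statement, but they are used in its proof.

(ii) That theorem is stated with $8\omega\tau$ in \eqref{eq-lambda-alg}, and we do not prove it for $8\omega\tau\le\lambda<24\omega\tau$. The proof in \cite{LiWu} does not cover this range either. Its tolerances obey $\delta_{k+1}=\frac{4\xi}{1-\kappa}(\estat^2+\epsilon_k^2)$, with $\epsilon_0=2\omega$ and $\epsilon_k=2\min\{\delta_k/\lambda,\omega\}$ for $k\geq1$. By \eqref{eq-const} below, $\delta_1\ge320\tau\omega^2$. So if $\lambda\le320\omega\tau$, then $\delta_k=\delta_1\ge\omega\lambda$ for all $k\ge1$, and the tolerances never decrease.
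\end{Remark}

We first record two consequences of the hypotheses. From $v\ge m/4$ and $0<\kappa<1$ we get $2z<a\le1/2$, and hence
\begin{equation}\label{eq-const}
\tau s\le\frac m{2048},\qquad\kappa\ge1-a\ge\frac12,\qquad\frac\xi{1-\kappa}\ge\frac{10\tau}a.
\end{equation}
Next, $-\Q_\lambda$ and $\Q_\lambda+\frac\mu2\fro\cdot^2$ are convex, by the result of \cite{Lewis} quoted above applied to $-q_\lambda(t)$ and to $q_\lambda(t)+\frac\mu2t^2$. Let $\bar\T$ be defined like $\T$, with $\bar\loss_N$ in place of $\loss_N$. Then \eqref{eq-alg} and $v\ge2\alpha_3$ give
\begin{equation}\label{eq-taylor}
\frac m2\fro\Delta^2-\tau\nuc\Delta^2\le\bar\T(\Theta+\Delta,\Theta)\le\frac v2\fro\Delta^2+\tau\nuc\Delta^2.
\end{equation}
One more lemma is needed. It bounds the distance to $\hat\Theta$ in terms of the objective gap.

\begin{Lemma}\label{lem-gap}
Under the hypotheses of Theorem \ref{thm-algo}, let $\Theta\in\Omega$ and put $g=\Psi(\Theta)-\Psi(\hat\Theta)$, $e=\fro{\Theta-\hat\Theta}$ and $n=\nuc{\Theta-\hat\Theta}$. Then
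\begin{align}
\tau n^2&\le\tfrac18g+\tfrac1{32}me^2+8\psi,\label{eq-gap1}\\
\tfrac14me^2&\le\tfrac35g+5\psi.\label{eq-gap2}
\end{align}
\end{Lemma}
\begin{proof}
Put $\Delta=\Theta-\Theta^*$ and choose $r$ as in \eqref{eq-thresh} with $\eta=\lambda$. Then $r\le s$ and $b_r\le\lambda s$, so $H_r(\Delta)\le\sqrt s\,e+\estat/8$.

Let $A$ be the sum of the first $r$ terms of the singular value decomposition of $\Theta^*$. For $w\in(0,1]$, Lemma \ref{lem-key}(ii) with $(A,A+w\Delta)$ in place of $(\Theta^*,\Theta)$ gives
\[
\inm{\nabla\Q_\lambda(A+w\Delta)}\Delta\ge-\mu w\fro\Delta^2-\lambda\sqrt r\,\fro\Delta.
\]
The left side integrates over $w$ to $\Q_\lambda(A+\Delta)-\Q_\lambda(A)$. Moreover, $\Q_\lambda(\Theta)\ge\Q_\lambda(A+\Delta)-\lambda b_r$ by the gradient bound in Lemma \ref{lem-grad}, and $\Q_\lambda(A)\ge\Q_\lambda(\Theta^*)$ because $q_\lambda\le0$. Hence
\[
\Q_\lambda(\Theta)-\Q_\lambda(\Theta^*)\ge-\tfrac\mu2\fro\Delta^2-\lambda H_r(\Delta).
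\]
Together with Lemma \ref{lem-key}(i), \eqref{eq-alg}, \eqref{eq-lambda-alg}, $m>0$ and $\nuc\Delta\le2\omega$, this yields
\[
g\ge\Psi(\Theta)-\Psi(\Theta^*)\ge\big(\tfrac34\lambda-2\omega\tau\big)\nuc\Delta-3\lambda H_r(\Delta)\ge\tfrac23\lambda\nuc\Delta-3\lambda H_r(\Delta).
\]
Lemma \ref{lem-key}(i) also gives $\nuc\Delta\le\omega+2H_r(\Delta)$. Thus $\nuc\Delta\le u+\frac92H_r(\Delta)$, where $u=\min\{\omega,3g/(2\lambda)\}$ satisfies $\tau u^2\le3\omega\tau g/(2\lambda)\le g/16$. Adding the same bound for $\hat\Theta$, at which $g=e=0$, we obtain
\[
n\le u+\tfrac92\sqrt s\,e+\tfrac98\estat.
\]
The Cauchy--Schwarz inequality with weights $\frac12,\frac13,\frac16$ gives $n^2\le2u^2+64se^2+8\estat^2$, and \eqref{eq-gap1} follows from \eqref{eq-const}.

First-order optimality of $\hat\Theta$ gives $\inm{\nabla\bar\loss_N(\hat\Theta)}{\Theta-\hat\Theta}+\lambda\nuc\Theta-\lambda\nuc{\hat\Theta}\ge0$. Hence $g\ge\bar\T(\Theta,\hat\Theta)\ge\frac m2e^2-\tau n^2$. By \eqref{eq-gap1}, $\frac{15}{32}me^2\le\frac98g+8\psi$, which implies \eqref{eq-gap2}.
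\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-algo}]
Let $e_t$ and $n_t$ be the values of $e$ and $n$ at $\Theta^t$. We begin with the standard estimate for one proximal step (cf. \cite[Lemma 2.3]{BT}). Up to an additive constant, the function minimized in \eqref{eq-pga} is
\[
\Psi_t(\Theta)=\Psi(\Theta)-\bar\T(\Theta,\Theta^t)+\tfrac v2\fro{\Theta-\Theta^t}^2.
\]
It is $v$-strongly convex, so $\Psi_t(\Theta^{t+1})+\frac v2e_{t+1}^2\le\Psi_t(\hat\Theta)$. Applying \eqref{eq-taylor} to both sides, with $\nuc{\Theta^{t+1}-\Theta^t}^2\le2n_t^2+2n_{t+1}^2$, we get
\[
g_{t+1}+\tfrac v2e_{t+1}^2\le\tfrac{v-m}2e_t^2+3\tau n_t^2+2\tau n_{t+1}^2.
\]
Set $E_t=\frac m4e_t^2$, $\beta=\frac1{4a}-\frac14\ge\frac14$ and $\Phi_t=\frac34g_t+\beta E_t$. Inserting \eqref{eq-gap1} for $n_t$ and $n_{t+1}$ gives
\[
\Phi_{t+1}\le\tfrac38g_t+\big(\beta-\tfrac{11}8\big)E_t+40\psi\le(1-a)\Phi_t+40\psi,
\]
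since $a\le\frac12$ and $a\beta\le\frac14$. Therefore $\Phi_t\le(1-a)^t\Phi_0+40\psi/a$.

Put $c=\beta+\frac54\ge\frac32$. By \eqref{eq-gap2}, we have $cE_t\le\Phi_t+\frac{25}4\psi$ and $\Phi_0\le\frac35cg_0+5\beta\psi$. Hence
\[
E_t\le\frac35(1-a)^tg_0+5\psi+\frac{40\psi}{ac}\le\frac35(1-a)^tg_0+\frac{30\psi}a,
\]
which is \eqref{eq-rate}. For the stated $\delta^*$ and $t$, \eqref{eq-const} gives $(1-a)^tg_0\le\kappa^tg_0\le\delta^*$ and $80\psi/a\le\delta^*$. Thus $E_t\le(\frac35+\frac38)\delta^*\le\delta^*$.
\end{proof}

\section{Conclusion}\label{sec-con}

The recovery bounds of Li and Wu follow from the first-order condition and two elementary inequalities, one for the nuclear norm and one for the gradient of the concave part. The second is proved column by column in the singular basis of the target, so the singular values of the two matrices never have to be compared. When $\lambda\ge24\omega\tau$, the same two inequalities lead to the geometric convergence of the proximal gradient method through one linear recursion.

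\begin{thebibliography}{99}

\bibitem{ANW}
A.~Agarwal, S.~Negahban, and M.~J. Wainwright.
\newblock Fast global convergence of gradient methods for high-dimensional statistical recovery.
\newblock {\em Ann. Stat.}, 40(5):2452--2482, 2012.

\bibitem{BT}
A.~Beck and M.~Teboulle.
\newblock A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\newblock {\em SIAM J. Imaging Sci.}, 2(1):183--202, 2009.

\bibitem{EvdG}
A.~Elsener and S.~van~de Geer.
\newblock Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators.
\newblock arXiv:1802.09733, 2018.

\bibitem{FL}
J.~Fan and R.~Li.
\newblock Variable selection via nonconcave penalized likelihood and its oracle properties.
\newblock {\em J. Am. Stat. Assoc.}, 96(456):1348--1360, 2001.

\bibitem{GHG}
H.~Gui, J.~Han, and Q.~Gu.
\newblock Towards faster rates and oracle property for low-rank matrix estimation.
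\newblock In {\em Proc. ICML}, 2016.

\bibitem{Lewis}
A.~S. Lewis.
\newblock The convex analysis of unitarily invariant matrix functions.
\newblock {\em J. Convex Anal.}, 2:173--183, 1995.

\bibitem{LiWu}
X.~Li and D.~Wu.
\newblock Low-rank matrix estimation via nonconvex spectral regularized methods in errors-in-variables matrix regression.
\newblock arXiv:2403.02696, 2024.

\bibitem{LiWu2}
X.~Li and D.~Wu.
\newblock Low-rank matrix recovery via nonconvex optimization methods with application to errors-in-variables matrix regression.
\newblock arXiv:2412.16263, 2024.

\bibitem{LW12}
P.-L. Loh and M.~J. Wainwright.
\newblock High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity.
\newblock {\em Ann. Stat.}, 40(3):1637--1664, 2012.

\bibitem{LW15}
P.-L. Loh and M.~J. Wainwright.
\newblock Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima.
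\newblock {\em J. Mach. Learn. Res.}, 16:559--616, 2015.

\bibitem{MZ}
A.~D. McRae and R.~Y. Zhang.
\newblock Sharp recovery and landscape guarantees for the nonconvex matrix LASSO.
\newblock arXiv:2604.19381, 2026.

\bibitem{Mirsky}
L.~Mirsky.
\newblock Symmetric gauge functions and unitarily invariant norms.
\newblock {\em Quart. J. Math.}, 11:50--59, 1960.

\bibitem{MF}
K.~Mohan and M.~Fazel.
\newblock Iterative reweighted algorithms for matrix rank minimization.
\newblock {\em J. Mach. Learn. Res.}, 13:3441--3473, 2012.

\bibitem{NW}
S.~Negahban and M.~J. Wainwright.
\newblock Estimation of (near) low-rank matrices with noise and high-dimensional scaling.
\newblock {\em Ann. Stat.}, 39(2):1069--1097, 2011.

\bibitem{OMFH}
S.~Oymak, K.~Mohan, M.~Fazel, and B.~Hassibi.
\newblock A simplified approach to recovery conditions for low rank matrices.
\newblock arXiv:1103.1178, 2011.

\bibitem{RFP}
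B.~Recht, M.~Fazel, and P.~A. Parrilo.
\newblock Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization.
\newblock {\em SIAM Rev.}, 52(3):471--501, 2010.

\bibitem{Rot}
S.~Yu. Rotfel'd.
\newblock Remarks on the singular numbers of a sum of completely continuous operators.
\newblock {\em Funct. Anal. Appl.}, 1:252--253, 1967.

\bibitem{Watson}
G.~A. Watson.
\newblock Characterization of the subdifferential of some matrix norms.
\newblock {\em Linear Algebra Appl.}, 170:33--45, 1992.

\bibitem{YS}
M.-C. Yue and A.~M.-C. So.
\newblock A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery.
\newblock {\em Appl. Comput. Harmon. Anal.}, 40:396--416, 2016.

\bibitem{Zhang10}
C.-H. Zhang.
\newblock Nearly unbiased variable selection under minimax concave penalty.
\newblock {\em Ann. Stat.}, 38(2):894--942, 2010.

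\bibitem{Zhang26}
R.~Y. Zhang.
\newblock Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO.
\newblock arXiv:2608.29018, 2026.

\end{thebibliography}

\end{document}
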